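\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\begin{document}

\title{The Limits of Finite Auxiliary Messages for Multiple-Access Wiretap Channels with Continuous Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resolvability codes for the multiple-access wiretap channel (MAC-WT) draw their randomness from finite auxiliary message sets. We show that on a continuous alphabet no choice of such sets need reach capacity. In our noiseless channel, one user sends one of $k$ elements of a compact group, the other sends any element, and the eavesdropper sees the product. The secrecy sum capacity is $\log_2 k$ bits. Finite auxiliary messages reach it exactly when the ratios of the $k$ elements generate an amenable group. If $k\ge3$ and the elements are free, their limit is exactly $\log_2 3-1/3\approx1.2516$ bits, with an exponential strong converse. For $k\ge3$ free unit quaternions with algebraic coordinates and Gaussian noise of level $\sigma\to0$, the same limit persists for unbounded auxiliary rates of order $o(\log(1/\sigma))$. Approaching capacity then requires the rate $(3-o(1))\log(1/\sigma)$ that resolvability prescribes.
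\end{abstract}

\section{Introduction}

A wiretap code hides its message by mixing it with local randomness \cite{Wyner,CK}. When two senders share the channel, the randomness of one can also protect the other \cite{TY}. Strong secrecy regions for finite alphabets were obtained in \cite{YA,WB}. Athanasakos and Kalouptsidis \cite{AK} carried the resolvability approach over to arbitrary alphabets, building on \cite{Han,Steinberg}. Their encoders are driven by finite auxiliary messages, and their Lemma~3 gives auxiliary rates that suffice for secrecy. This raises two questions. Can a better code manage with much smaller auxiliary rates? And if those rates are infinite, as they can be on a continuous alphabet, can some other finite construction still reach capacity?

The converses known to us leave both questions open. Limited randomness was studied for one sender and finite alphabets in \cite{BK,WO}. The multiple-access converse of \cite{Frey} concerns the approximation of a prescribed output distribution, which a secrecy code need not perform. Chor and Kushilevitz \cite{ChK} separated countable from real domains in cryptography, but for perfect secrecy of infinitely many messages. The closest mathematical work is that of Sayag and Shalom \cite{SS}. They show that the least Furstenberg entropy of a measure on a group vanishes for amenable groups, and compute it on free groups for a fixed symmetric distribution on the generators.

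We answer both questions negatively, using degraded memoryless channels in which the eavesdropper observes a product of the inputs. In the noiseless case we find the capacity region of the codes of \cite{AK}. For free constellations it stays bounded as the constellation grows, while the unrestricted region does not. The exact constant comes from a sharp entropy inequality on trees that holds for all input distributions at once. For free algebraic quaternion constellations with Gaussian noise, we show that the auxiliary rate in \cite[Lemma~3]{AK} is optimal to first order among all codes that approach capacity.

Section II introduces the channel and the classes of codes. Section III states and proves the results, and Section IV closes with what remains open.

\textit{Notation:} Logarithms are natural. Bold letters are vectors of length $n$, and $X^{i}=(X_1,\dots,X_i)$. Juxtaposition, as in $SX$, always means a product; pairs are written with commas. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for an $L^2$ norm.

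\section{The product wiretap channel and coding schemes}

Let $G$ be a compact metrizable group and let $\cS\subset G$ be a \emph{constellation} of $k\ge2$ elements. User 1 sends $X_1\in\cS$ and user 2 sends $X_2\in G$. The channel is memoryless. The legitimate receiver and the eavesdropper observe, respectively,
\begin{equation}
Y=(X_1,V),\qquad Z=X_1V .
\end{equation}
We consider two cases.
\begin{itemize}
\item In the \emph{noiseless channel}, $V=X_2$.
\item In the \emph{Gaussian channel}, $G\cong SU(2)$ is the group of unit quaternions and $V=X_2+\sigma N$. Here $N$ is standard Gaussian in $\mathbb R^4$ and $0<\sigma\le1/2$.
\end{itemize}
Multiplication by a unit quaternion is a rotation of $\mathbb R^4$. So in the second case the eavesdropper sees $X_1X_2$ in independent white Gaussian noise.

A code of rates $(R_1,R_2)$ has independent uniform messages $M_i$ with $\lceil e^{nR_i}\rceil$ values, two stochastic encoders with independent local randomness, and a deterministic decoder for $M=(M_1,M_2)$. Its average error probability is $P_e$. As in \cite{AK}, its leakage is
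\[
\cL=2\sup_{\mathcal A}\big|p_{M,\bZ}(\mathcal A)-(p_M\times p_{\bZ})(\mathcal A)\big| .
\]
A rate pair is achievable if $P_e\to0$ and $\cL\to0$ along a sequence of codes. We distinguish three nested classes.
\begin{itemize}
\item \emph{Auxiliary-message codes} are those of \cite{AK}. They have $\bX_i=\phi_i(M_i,M_i')$ with $M_i'$ uniform on $\lceil e^{nR_i'}\rceil$ values, and the receiver also decodes $M_1',M_2'$.
\item \emph{Discrete codes} are all codes in which $\bX_2$ takes countably many values. The amount of randomness is unlimited and need not be decoded.
\item \emph{Unrestricted codes} are all codes.
\end{itemize}
The closures of the corresponding achievable sets are $\cR_{\rm aux}\subseteq\cR_{\rm disc}\subseteq\cR$.

For the Gaussian channel, let $F_\sigma(r)$ be the supremum of $R_1+R_2$ over pairs achievable by codes with $H(\bX_2|M_2)\le nr$ for all large $n$. This includes every auxiliary-message code with $R_2'<r$. The randomness of user 1 is not limited.

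\section{Secrecy capacity with finite auxiliary messages}

\subsection{Constellations and main results}

Let $\Gamma$ be the group generated by $\{s^{-1}t:s,t\in\cS\}$. Define
\begin{equation}\label{eq:cS}
c(\cS)=\sup H(S|SX),
\end{equation}
over independent $S\in\cS$ and finitely supported $X\in G$. Since $\cS$ is finite, $H(S|SX)$ is continuous in the variational distance. Allowing countably supported $X$ therefore gives the same supremum. Put
\begin{gather*}
\Delta(c)=\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le c\},\\
c_*=\log3-\tfrac13\log2\approx1.2516\text{ bits}.
\end{gather*}

We call $\cS$ \emph{free} if its elements freely generate a free group. Almost every constellation in $SU(2)$ is free \cite{Epstein}. The quaternions $a=(1+2\mathsf i)/\sqrt5$ and $b=(1+2\mathsf j)/\sqrt5$ are free \cite{LPS}. Hence $\{a^jba^{-j}:0\le j<k\}$ is a free constellation with algebraic coordinates, for every $k$.

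\begin{theorem}\label{th1}
For the noiseless channel,
\[
\cR_{\rm aux}=\cR_{\rm disc}=\Delta(c(\cS)),\qquad \cR=\Delta(\log k).
\]
These regions coincide if and only if $\Gamma$ is amenable. If $G$ is a group of unitary matrices, this holds if and only if $\Gamma$ has an abelian subgroup of finite index.
\end{theorem}

\begin{theorem}\label{th2}
Let $k\ge3$. Then $c(\cS)\ge c_*$, with equality if $\cS$ is free. For free $\cS$, any $\epsilon>0$ and $\Lambda=\log\frac{k}{1-e^{-\epsilon}}$, every discrete code for the noiseless channel satisfies
\begin{equation}\label{eq:strong}
P_e+\tfrac12\cL\ge1-e^{-2n\epsilon^2/\Lambda^2}-e^{-n(R_1+R_2-c_*-2\epsilon)} .
\end{equation}
\end{theorem}

\begin{theorem}\label{th3}
For the Gaussian channel, let $\cS$ be free with algebraic coordinates and $k\ge3$. There is a constant $K$, depending only on $\cS$, such that the following hold.
\begin{enumerate}
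\item[(a)] If $r\ge3\log(1/\sigma)+K$, then $F_\sigma(r)=\log k$, which is the unrestricted sum capacity.
\item[(b)] If $F_\sigma(r)\ge\log k-\delta$, then
\[
r\ge(3-K\delta)\log(1/\sigma)-K .
\]
\item[(c)] If $r(\sigma)\to\infty$ and $r(\sigma)=o(\log(1/\sigma))$ as $\sigma\to0$, then $F_\sigma(r(\sigma))\to c_*$.
\end{enumerate}
In contrast, for any constellation with amenable $\Gamma$, $F_\sigma(r(\sigma))\to\log k$ as $\sigma\to0$ whenever $r(\sigma)\to\infty$.
\end{theorem}

\textit{Remark 1:} The rate in (a) comes from \cite[Lemma~3]{AK} with a Haar-distributed input, and (b) shows that no code improves its leading term. For free $\cS$ and $k\ge3$, the codes of \cite{AK} thus reach $\log k$ at every $\sigma>0$ but only $c_*$ at $\sigma=0$. This does not contradict \cite{AK}, whose auxiliary rate is infinite for that input at $\sigma=0$.

\textit{Remark 2:} By Theorem~\ref{th2}, the secrecy capacity of a deterministic degraded MAC-WT can exceed that of every finite-input restriction by an arbitrarily large factor. The eavesdropper's infinite precision does not explain this, since commuting constellations lose nothing. The separation of the senders is essential: a joint encoder sends $(s,s^{-1})$ and attains $\log k$ without randomness.

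We first prove a general direct part and a general converse, which give Theorem~\ref{th1}. We then treat free constellations, and finally add noise.

\subsection{Achievability analysis}

We use Lemmas 1 and 3 of \cite{AK} for i.i.d.\ inputs; see also \cite{Han,Steinberg,YA}. For a memoryless MAC-WT and independent inputs with finite mutual informations, they state the following. Auxiliary-message codes achieve $(R_1,R_2)$ if, for every nonempty $A\subseteq\{1,2\}$,
\begin{equation}\label{eq:AK}
\begin{split}
\textstyle\sum_{i\in A}(R_i+R_i')&<I(X_A;Y|X_{A^c}),\\
\textstyle\sum_{i\in A}R_i'&>I(X_A;Z).
\end{split}
\end{equation}

From now on $(S,X)$ denotes a pair of independent single-letter inputs, with outputs $V$ and $Z=SV$.

\begin{lemma}\label{l:direct}
Let $U$ be a function of $X$ with $I(U;V)<\infty$. Every pair with
\[
R_1+R_2<H(S|Z),\qquad R_2<I(S;U|Z)
\]
is achievable. If $U=X$, it is achievable by auxiliary-message codes with $R_2'<I(X;V)$.
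\end{lemma}

\begin{proof}
Regard $U$ as the input of user 2, whose encoder then applies $p_{X|U}$ letter by letter. The three bounds at the receiver are $H(S)$, $I(U;V)$ and their sum. At the eavesdropper,
\begin{align*}
I(S;Z)&=H(S)-H(S|Z),\\
I(U;Z)&=I(U;V)-I(S;U|Z),\\
I(S,U;Z)&=H(S)-H(S|Z)+I(U;V).
\end{align*}
Thus $R_1'=H(S)-R_1-\gamma$ and $R_2'=I(U;V)-R_2-\gamma$ satisfy \eqref{eq:AK} for small $\gamma>0$.
\end{proof}

\subsection{Converse analysis}

\begin{lemma}\label{l:conv}
Every achievable pair has $R_1+R_2\le\log k$. For the noiseless channel and discrete codes, $R_1+R_2\le c(\cS)$. For the Gaussian channel, suppose that $\beta\ge0$ and
\[
H(S|Z)\le\alpha+\beta I(X;V)
\]
for all independent $(S,X)$. Then $F_\sigma(r)\le\alpha+\beta(r+\log k)$.
\end{lemma}

\begin{proof}
Continuity of entropy gives
\[
H(M|\bZ)\ge(1-\cL/2)H(M)-\log2 .
\]
Since $(\bX_1,\bZ)$ determines $\bY$, Fano's inequality gives
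\[
H(M|\bZ)\le H(\bX_1|\bZ)+P_eH(M)+\log2 .
\]
Let $T_i=(X_1^{i-1},V^{i-1})$, which is a function of $(X_1^{i-1},\bZ)$. The chain rule now yields
\[
(1-P_e-\cL/2)H(M)\le\sum_{i=1}^nH(X_{1i}|Z_i,T_i)+\log4 .
\]
Because $\bX_1$ is independent of $(\bX_2,\bV)$, the inputs $X_{1i}$ and $X_{2i}$ are independent given $T_i$. Each summand is at most $\log k$. For a discrete code on the noiseless channel, it is at most $c(\cS)$.

In the Gaussian case each summand is at most $\alpha+\beta I(X_{2i};V_i|T_i)$, and
\[
\sum_iI(X_{2i};V_i|T_i)=I(\bX_2;\bV)\le H(M_2)+nr .
\]
Use $R_2\le\log k$, divide by $n$ and let $n\to\infty$.
\end{proof}

The next lemma shows that a rate near $\log k$ forces near invariance. Its reference measure is either the counting measure on $G$ or the Lebesgue measure on $\mathbb R^4$.

\begin{lemma}\label{l:hell}
Let $V$ have density $f^2$, with $f\ge0$. Put $f_s(z)=f(s^{-1}z)$ and $D=\log k-H(S|Z)$. Then $\|f_s-f_t\|_2^2\le16kD$ for all $s,t\in\cS$.
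\end{lemma}

\begin{proof}
Let $p$ be the law of $S$ and $\zeta^2$ the density of $Z$, with $\zeta\ge0$. The number $D$ is the relative entropy of $p_{S,Z}$ with respect to the product of the uniform law and $p_Z$. Relative entropy dominates squared Hellinger distance, so
\[
\sum_s\big\|\sqrt{p(s)}\,f_s-k^{-1/2}\zeta\big\|_2^2\le D .
\]
Both $f_s$ and $\zeta$ are unit vectors, so $|\sqrt{p(s)}-k^{-1/2}|\le\sqrt D$. Hence $\|f_s-\zeta\|_2\le2\sqrt{kD}$ for each $s$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The outer bounds are in Lemma~\ref{l:conv}. For finitely supported $X$, the pair $(X,Z)$ determines $S$, so $I(S;X|Z)=H(S|Z)$. Lemma~\ref{l:direct} gives $\Delta(c(\cS))\subseteq\cR_{\rm aux}$.

Next let $S$ be uniform and $X$ Haar distributed. Then $S$ is independent of $Z$. Fix a bi-invariant metric on $G$, and a finite Borel partition into cells of diameter less than the minimum distance of $\cS$. Let $U$ be the cell containing $X$. The $k$ points $s^{-1}Z$ lie in different cells, so $(U,Z)$ determines $S$. Thus $I(S;U|Z)=H(S|Z)=\log k$, and Lemma~\ref{l:direct} gives $\cR=\Delta(\log k)$.

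We use two standard characterizations of amenability \cite[Appendix~G]{BHV}. If $\Gamma$ is amenable, then for each $\epsilon>0$ there is a finite F\o lner set $E\subseteq\Gamma$ with $|sE\,\triangle\,tE|\le\epsilon|E|$ for all $s,t\in\cS$. Take $S$ uniform and $X$ uniform on $E$. Then $H(S|SX)\to\log k$ as $\epsilon\to0$.

Conversely, suppose that $c(\cS)=\log k$. Lemma~\ref{l:hell} gives unit vectors in $\ell^2(G)$ that are almost invariant under every $s^{-1}t$. As a representation of $\Gamma$, the space $\ell^2(G)$ is a sum of copies of $\ell^2(\Gamma)$. So $\Gamma$ is amenable by the Hulanicki--Reiter criterion.

Finally, a finitely generated amenable matrix group has a solvable subgroup of finite index \cite{Tits}. In the unitary case, the closure of this subgroup is a compact solvable Lie group. Its identity component is a torus of finite index, so $\Gamma$ has an abelian subgroup of finite index. Every group with such a subgroup is amenable.
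\end{proof}

\subsection{Secrecy analysis for free constellations}

A \emph{word} is a sequence $w=(s_1,\dots,s_m)$ in $\cS$ in which consecutive letters differ. It is even or odd according to its length $|w|=m$. Let $w\circ s$ be obtained from $w$ by deleting the last letter if that letter is $s$, and by appending $s$ otherwise. The edges $\{w,w\circ s\}$ make the words into a $k$-regular tree rooted at the empty word. Put
\[
g(w)=s_m^{(-1)^{m-1}}\cdots s_3s_2^{-1}s_1,\qquad g(\emptyset)=1 .
\]
The values of $g$ on even words form $\Gamma$, and
\begin{equation}\label{eq:g}
g(w\circ s)=s\,g(w)\qquad\text{for even }w .
\end{equation}
If $\cS$ is free, $g$ is injective.

The main step is an estimator of $s$ from $w\circ s$ whose logarithmic loss is small for \emph{every} $w$. It uses only the edge pointing toward the root, as in paradoxical decompositions of free groups. Pointwise certificates of this kind appear in \cite[Section~3.2]{SS} for a different entropy functional. Here the bound must also be uniform in the distribution of the letters.

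\begin{lemma}\label{l:tree}
Let $p$ be a distribution on $\cS$, let $\epsilon>0$, and put $\Lambda=\log\frac{k}{1-e^{-\epsilon}}$. There are distributions $q_p(\cdot|u)$ on $\cS$, indexed by odd words $u$, such that $q_p(s|u)\ge e^{-\Lambda}$ and
\begin{equation}\label{eq:tree}
\sum_sp(s)\log\frac1{q_p(s|w\circ s)}\le c_*+\epsilon
\end{equation}
for every even word $w$.
\end{lemma}

\begin{proof}
It suffices to construct $q$ satisfying \eqref{eq:tree} with $\epsilon=0$, omitting terms with $p(s)=0$. We then take $q_p=e^{-\epsilon}q+(1-e^{-\epsilon})/k$.

Set $\lambda=\frac23\log2$ and $b(x)=1/(e^{\lambda/x}-1)$, with $b(0)=0$. Write $b_s=b(p(s))$ and $B=\sum_sb_s$. Define
\[
q(s|u)=\frac{b_s+\mathbf 1\{u\text{ ends in }s\}}{1+B}.
\]
The word $w\circ s$ ends in $s$ unless $s$ is the last letter of $w$. That exceptional letter, if present with $p(s)>0$, adds exactly $p(s)\log(1+1/b_s)=\lambda$ to the loss. So the loss is at most
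\[
\lambda+\log(1+B)-\sum_sp(s)\log(1+b_s).
\]
Since $\log(1+B)\le\log2+(B-1)/2$, this is at most
\begin{equation}\label{eq:loss}
\lambda+\log2-\tfrac12+\sum_s\psi(p(s)),
\end{equation}
where $\psi(x)=\frac12b(x)-x\log(1+b(x))$. We claim that
\begin{equation}\label{eq:claim}
\sum_s\psi(p(s))\le3\psi(1/3)=\tfrac12-\log\tfrac43 .
\end{equation}
Substituting \eqref{eq:claim} into \eqref{eq:loss} gives exactly $c_*$.

To prove the claim, write $t=\lambda/x$ and $b=b(x)$. Differentiation gives
\begin{align}
\psi'(x)&=\frac{tb(1+b)}{2x}-\log(1+b)-tb,\label{eq:d1}\\
\psi''(x)&=\frac{tb(1+b)}{2x^2}\Big(t\coth\frac t2-2-2\lambda\Big),\label{eq:d2}\\
\frac{d}{dt}\,\frac{\psi(x)}x&=\frac b{2\lambda}\big(1+2\lambda-t(1+b)\big).\label{eq:d3}
\end{align}
Let $\kappa=\psi'(1/3)=\log3-\frac43\log2=0.1744\ldots$ and $\chi(x)=\psi(x)-\kappa x$. Since $\sum_sp(s)=1$, we must show that $\sum_s\chi(p(s))\le3\chi(1/3)$. The values needed are
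\begin{align*}
b(1/5)&=0.1101\ldots,&5\psi(1/5)&=0.1708\ldots,\\
\chi(1/4)&=0.0070\ldots,&\chi(1/3)&=0.0126\ldots.
\end{align*}

For $0<x\le1/5$ we have $t>2>1+2\lambda$. By \eqref{eq:d3}, $\psi(x)/x\le5\psi(1/5)<\kappa$. So $\chi\le0$ on $[0,1/5]$.

The function $t\coth(t/2)$ is increasing. At $x=1/5$ it equals $5\lambda(1+2b(1/5))<2.82$, whereas $2+2\lambda>2.92$. By \eqref{eq:d2}, $\chi$ is concave on $[1/5,1]$, and its maximum there is at $1/3$.

At most four of the numbers $p(s)$ exceed $1/5$. If at most three do, the claim follows. If four do, their mean lies in $(1/5,1/4]$, where $\chi$ is increasing. By concavity they contribute at most
\[
4\chi(1/4)<0.029<3\chi(1/3).
\]
This proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
For the lower bound, use only three letters of $\cS$, and let $S$ be uniform on them. Draw $J$ uniformly from $\{1,\dots,m\}$, draw $W$ uniformly from the words of length $2J$ in these letters, and put $X=g(W)$. By \eqref{eq:g}, $H(S|SX)\ge H(S|W\circ S)$.

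With probability $1-1/m$, the length of $W\circ S$ is neither $1$ nor $2m+1$. Its three neighbors then have prior probabilities in the ratio $4:1:1$. Therefore
\[
H(S|SX)\ge(1-1/m)\,H(\tfrac23,\tfrac16,\tfrac16)=(1-1/m)\,c_* .
\]

Now let $\cS$ be free, and let the input of user 2 range over a countable set. Choose a representative $x_0$ in each orbit $\Gamma x$ that meets this set. Every possible input is uniquely $x=g(w(x))x_0$ with $w(x)$ even. If $sx=tx'$, then $x$ and $x'$ lie in the same orbit. So every possible output is uniquely $z=g(u(z))x_0$ with $u(z)$ odd, and $u(sx)=w(x)\circ s$. For $S$ with law $p$, Lemma~\ref{l:tree} gives
\[
H(S|Z)\le E\big[-\log q_p(S|u(Z))\big]\le c_*+\epsilon .
\]
Hence $c(\cS)=c_*$.

For \eqref{eq:strong} we build a test that distinguishes $p_{M,\bZ}$ from $p_M\times p_{\bZ}$, in the spirit of \cite{HTW}. Choose the representatives for the countable set of letters that user 2 can send. Let $p_i$ be the law of $X_{1i}$ given $X_1^{i-1}=s^{i-1}$, chosen arbitrarily on null histories. Then
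\[
Q(\mathbf s|\mathbf z)=\prod_{i=1}^nq_{p_i}(s_i|u(z_i))
\]
is a distribution in $\mathbf s$ for each possible $\mathbf z$.

Condition on $\bX_2$, which is independent of $\bX_1$. The $n$ terms of $-\log Q(\bX_1|\bZ)$ lie in $[0,\Lambda]$. By \eqref{eq:tree}, the $i$th term has mean at most $c_*+\epsilon$ given $X_1^{i-1}$. By the Azuma--Hoeffding inequality, $\bX_1$ belongs to the list
\[
\{\mathbf s:Q(\mathbf s|\bZ)\ge e^{-n(c_*+2\epsilon)}\}
\]
except with probability $e^{-2n\epsilon^2/\Lambda^2}$. This list has at most $e^{n(c_*+2\epsilon)}$ entries.

Each entry, together with $\bZ$, determines a candidate for $\bY$, and hence a decoded message pair. Let $\mathcal A$ be the event that $M$ is among these pairs. Then
\begin{align*}
p_{M,\bZ}(\mathcal A)&\ge1-P_e-e^{-2n\epsilon^2/\Lambda^2},\\
(p_M\times p_{\bZ})(\mathcal A)&\le e^{n(c_*+2\epsilon-R_1-R_2)} .
\end{align*}
The difference of the two probabilities is at most $\cL/2$.
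\end{proof}

\subsection{Auxiliary rates under Gaussian noise}

In the next two lemmas, $\cS$ is free with algebraic coordinates and $k\ge3$. The inputs $S$ and $X$ are independent and otherwise arbitrary, with laws $p$ and $\mu$. Constants depend only on $\cS$.

We use the theorem of Bourgain and Gamburd \cite{BG}. If $g_1,\dots,g_m\in SU(2)$, $m\ge2$, are free and have algebraic entries, then there is $\gamma>0$ such that
\begin{equation}\label{eq:gap}
\sum_j\|\varphi(g_j^{-1}\,\cdot)-\varphi\|_2^2\ge\gamma\|\varphi\|_2^2
\end{equation}
for all $\varphi\in L^2(SU(2))$ of mean zero.

\begin{lemma}\label{l:gap}
There are positive constants $K_1,K_2$ such that, with $D=\log k-H(S|Z)$,
\[
I(X;V)\ge3(1-K_1D)\log(1/\sigma)-K_2 .
\]
\end{lemma}

\begin{proof}
Let $f^2$ be the density of $V$, and let $\bar f$ be the average of $f$ over spheres centered at the origin. Fix $s_0\in\cS$. The $k-1$ elements $s_0^{-1}s$ with $s\ne s_0$ are free and algebraic. Apply \eqref{eq:gap} to $f-\bar f$ on each sphere and integrate over the radius. With Lemma~\ref{l:hell}, this gives
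\[
\|f-\bar f\|_2^2\le16k^2D/\gamma .
\]

By Jensen's inequality, $\bar f^2$ is at most the spherical average of $f^2$. That average is the density of $V$ for a Haar-distributed input. Every Euclidean ball of radius $\rho$ meets $G$ in Haar measure $O(\rho^3)$. Integrating the Gaussian kernel therefore gives $\bar f^2\le K_0/\sigma$ for an absolute constant $K_0\ge1$.

On the set $\mathcal B=\{f^2>4K_0/\sigma\}$ we have $f\le2(f-\bar f)$. Hence $P(V\in\mathcal B)\le K_1D$, with $K_1=64k^2/\gamma$. Also $f^2\le\sigma^{-4}$ everywhere. So the differential entropy satisfies
\[
-h(V)=E\log f^2(V)\le\log\frac{4K_0}\sigma+3K_1D\log\frac1\sigma .
\]
Substitute this into $I(X;V)=h(V)-2\log(2\pi e\sigma^2)$.
\end{proof}

With noise, the eavesdropper cannot identify the orbit of the input. The next proof lets it choose a root at random, with weights that decay exponentially in a word distance. The device is borrowed from randomized graph decompositions \cite{MPX}.

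\begin{lemma}\label{l:soft}
There is a constant $A>0$ with the following property. Let $\ell=\lfloor\log(1/\sigma)/(A+2)\rfloor\ge2$, and let $\epsilon,\Lambda$ be as in Lemma~\ref{l:tree}. Then
\[
H(S|Z)\le e^{2\epsilon}\Big[c_*+\epsilon+\frac{\Lambda}{\ell-1}\Big(2+\frac{I(X;V)}\epsilon\Big)\Big].
\]
\end{lemma}

\begin{proof}
We begin with the usual Diophantine bound \cite{GJS}. Let $u\ne u'$ be words of length at most $\ell$, and let $d$ be a common denominator for the coordinates of $\cS$. The coordinates of $d^\ell(g(u)-g(u'))$ are algebraic integers in a fixed number field, and they are not all zero. All their conjugates have modulus at most $e^{O(\ell)}$. A nonzero algebraic integer has norm at least one in absolute value. Hence, for a suitable $A$,
\begin{equation}\label{eq:sep}
\|g(u)-g(u')\|\ge e^{-A\ell}\ge e^{2\ell}\sigma\ge2\ell\sigma .
\end{equation}

For $v\in\mathbb R^4$ and $x\in G$, define
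\[
d_0(v,x)=\min\Big\{\ell,\ \min_{w\text{ even}}\Big(|w|+\frac{\|v-g(w)x\|}\sigma\Big)\Big\}.
\]
Define $d_1$ in the same way with odd words. The map $w\mapsto w\circ s$ is a bijection from even to odd words that changes lengths by one. So \eqref{eq:g} gives
\begin{equation}\label{eq:lip}
|d_1(sv,x)-d_0(v,x)|\le1 .
\end{equation}

By \eqref{eq:sep}, for given $z$ and $x$ at most one odd word $u$ satisfies $|u|\le\ell$ and $\|z-g(u)x\|<\ell\sigma$. Put $q^x(s|z)=q_p(s|u)$ if there is such a word, and $q^x(s|z)=1/k$ otherwise. Suppose that $d_0(v,x)<\ell-1$, with minimizing word $w$. Then for every $s$, the word attached to $z=sv$ is $w\circ s$. Thus Lemma~\ref{l:tree} gives, for all $v$ and $x$,
\begin{equation}\label{eq:point}
\sum_sp(s)\log\frac1{q^x(s|sv)}\le c_*+\epsilon+\frac{\Lambda\,d_0(v,x)}{\ell-1}.
\end{equation}
Indeed, when $d_0(v,x)\ge\ell-1$ this follows from $q^x\ge e^{-\Lambda}$.

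For $j=0,1$, let $\pi_j(dx|v)$ be the probability measure proportional to $e^{-\epsilon d_j(v,x)}\mu(dx)$. By \eqref{eq:lip}, $\pi_1(\cdot|sv)\le e^{2\epsilon}\pi_0(\cdot|v)$. Use the estimator $\int q^x(s|z)\,\pi_1(dx|z)$. Jensen's inequality, the independence of $S$ and $V$, and \eqref{eq:point} give
\begin{align*}
H(S|Z)&\le E\int\log\frac1{q^x(S|SV)}\,\pi_1(dx|SV)\\
&\le e^{2\epsilon}\Big[c_*+\epsilon+\frac\Lambda{\ell-1}E\!\int\! d_0(V,x)\,\pi_0(dx|V)\Big].
\end{align*}

By the Gibbs variational principle, $\pi_0(\cdot|v)$ minimizes $\epsilon\int d_0(v,x)\,\pi(dx)+D(\pi\|\mu)$ over probability measures $\pi$. Compare it with the posterior law of $X$ given $V=v$, and average over $V$. This gives
\[
E\int d_0(V,x)\,\pi_0(dx|V)\le E\,d_0(V,X)+I(X;V)/\epsilon .
\]
The empty word shows that $d_0(V,X)\le\|N\|$, and $E\|N\|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
For (a), take $S$ uniform and $X$ Haar distributed. Then $H(S|Z)=\log k$ and $I(S;X|Z)=I(S;Z|X)>0$. Partition $G$ into $O(\sigma^{-3})$ cells of radius at most $\sigma$. Given the cell, the Gaussian channel from $X$ to $V$ carries at most $2\log(5/4)$ nats. So $I(X;V)\le3\log(1/\sigma)+O(1)$. Apply Lemma~\ref{l:direct} with $R_2=0$; the matching converse is in Lemma~\ref{l:conv}.

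For (b), Lemma~\ref{l:gap} bounds $H(S|Z)$ by an increasing affine function of $I(X;V)$. Lemma~\ref{l:conv} then gives
\[
r+\log k\ge3(1-K_1\delta)\log(1/\sigma)-K_2 .
\]

For the upper bound in (c), combine Lemmas~\ref{l:conv} and~\ref{l:soft}. As $\sigma\to0$ we have $\ell\to\infty$ and $r(\sigma)/\ell\to0$. Hence $\limsup F_\sigma(r(\sigma))\le e^{2\epsilon}(c_*+\epsilon)$ for every $\epsilon>0$.

Finally, take any constellation, and fix $(S,X)$ as in \eqref{eq:cS} with $H(S|SX)>0$. Since $Z$ is $SX$ plus independent noise, $H(S|Z)\ge H(S|SX)$. Also $H(S|X,Z)\to0$ as $\sigma\to0$, so $I(S;X|Z)>0$ for small $\sigma$. Moreover $I(X;V)\le H(X)\le r(\sigma)$ for small $\sigma$. Lemma~\ref{l:direct} therefore gives $\liminf F_\sigma(r(\sigma))\ge c(\cS)$. With Theorem~\ref{th2} this completes (c), and with Theorem~\ref{th1} it proves the last assertion.
\end{proof}

\section{Conclusion}

On continuous alphabets, finite auxiliary messages can cost all but a constant part of the secrecy capacity of a MAC-WT. For the noiseless product channel, amenability decides whether there is a loss. Free constellations of at least three points are the worst case, with sum rate $\log_23-1/3$ bits. For free algebraic quaternion constellations of that size, the auxiliary rate given by resolvability is optimal to first order in the small-noise limit. We have not determined the exact limit of $F_\sigma(\rho\log(1/\sigma))$ for $0<\rho<3$.

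\end{document}
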